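# Universally Stabilizing Switching Signals for Linear Switched Systems with a Common Non-strict Lyapunov Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\boldsymbol S=(S_1,\dots,S_K)$ be real $d\times d$ matrices with a common non-strict Lyapunov matrix. We ask which switching signals are *universal*, that is, stabilize every such system that some signal stabilizes, in every dimension.

1. A recurrent signal is universal if and only if its partial products visit every element of every finite group with $K$ marked generators.
2. All Sturmian and Arnoux–Rauzy signals are universal, and we find the exact dimension up to which each of their central words works. For example, the first $n$ letters of the Fibonacci word strictly contract the Lyapunov norm of every stabilizable pair of size $d$ if and only if $n\ge F_{2d+2}-1$.
3. If the best switching halves the Lyapunov norm in $\tau$ steps, a uniformly recurrent universal signal does so in $O(\tau^{2d-1})$ steps, with a constant depending only on the signal and $d$. The exponent is optimal for every Sturmian signal.
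4. For fixed $K$, a random word of length $O(d^6\log d)$ strictly contracts all stabilizable systems of size $d$ simultaneously, with high probability.

## 1. Introduction

### 1.1. Motivations

Fix $K\ge2$, and let $\varSigma_K^+$ be the set of switching signals $\sigma\colon\mathbb N\to\{1,\dots,K\}$. For a tuple $\boldsymbol S=(S_1,\dots,S_K)$ of real $d\times d$ matrices and a word $w=w_1\cdots w_n$, put $|w|=n$ and $S_w=S_{w_n}\cdots S_{w_1}$. The same notation is used for products in a group, and the empty word $\varnothing$ gives the identity. We write $\sigma|n=\sigma_1\cdots\sigma_n$. The signal $\sigma$ is *stable* for $\boldsymbol S$ if $S_{\sigma|n}\to0$.

We assume throughout that some symmetric positive-definite matrix $P$ satisfies
$$P-S_k^TPS_k\ge0\qquad(1\le k\le K).\tag{1.1}$$
A change of coordinates makes $P=I$. We therefore work with the set $\mathcal C_d$ of $K$-tuples of $d\times d$ matrices of Euclidean norm at most $1$. For a contraction $A$, let
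$$\mathbb K(A)=\{x:\|Ax\|=\|x\|\}=\ker(I-A^TA).$$

Dai, Huang and Xiao [8] found classes of signals that are stable for whole classes of such systems. Their Theorem A, a discrete counterpart of work of Balde and Jouan [5], covers nonchaotic signals when all the spectral radii $\rho(S_k)$ are less than $1$. Their Theorem B covers almost every signal of a non-atomic ergodic measure when $K=2$, $d\le3$ and $\mathbb K(S_1)\cap\mathbb K(S_2)=\{0\}$.

Each of these results puts an extra hypothesis on $\boldsymbol S$. The weakest possible hypothesis is that $\boldsymbol S$ be *stabilizable*: at least one signal is stable for it (see [18, 9]). For $\boldsymbol S\in\mathcal C_d$ this means that $\|S_u\|<1$ for some word $u$. We ask which signals need nothing more.

**Definition.** A signal is *universal* if it is stable for every stabilizable $\boldsymbol S\in\mathcal C_d$ and every $d\ge1$. A word $w$ is *$d$-universal* if $\|S_w\|<1$ for every stabilizable $\boldsymbol S\in\mathcal C_d$.

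A universal signal is an open-loop control that uses no information about the matrices, the Lyapunov matrix or the dimension. A signal containing every word is clearly universal. If (1.1) is weakened to product boundedness, there are no other examples (Example 6.1). Under (1.1), we shall find examples with only $n+1$ factors of length $n$.

### 1.2. A criterion by finite groups

Call $\sigma$ *exhaustive* if
$$\{g_{\sigma|n}:n\ge0\}=G$$
for every finite group $G$ and every tuple $(g_1,\dots,g_K)$ generating $G$. As in [8], $\sigma$ is *recurrent* if each of its prefixes occurs in it infinitely often.

**Theorem A.** *For any $\sigma\in\varSigma_K^+$ the following are equivalent.*

1. *$\sigma$ is exhaustive.*
2. *For every $d$ and every stabilizable $\boldsymbol S\in\mathcal C_d$, there is an $n$ with $\|S_{\sigma|n}\|<1$.*
3. *For every $d$ there are $N$ and $C$, depending only on $\sigma$ and $d$, such that for all $\boldsymbol S\in\mathcal C_d$ and all words $u$,*
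$$I-S_u^TS_u\ \le\ C\,|u|^{2d-1}\,\bigl(I-S_{\sigma|N}^TS_{\sigma|N}\bigr).\tag{1.2}$$

*If $\sigma$ is recurrent, these conditions hold if and only if $\sigma$ is universal.*

Thus, for every system and every initial state, the energy lost along one fixed prefix controls the energy lost along any word. Recurrence cannot be dropped from the last assertion (Example 6.4).

Equidistribution of partial products in groups goes back to Veech [21]. The closest work on the group side is that of Berthé, Goulet-Ouellet, Nyberg-Brodda, Perrin and Petersen [7], who characterize minimality of finite group extensions of a minimal shift by return words. Theorem A passes from finite groups to arbitrary contractions, with constants independent of the system.

### 1.3. Sturmian and Arnoux–Rauzy signals

For a letter $a$, let $L_a$ be the substitution $a\mapsto a$, $b\mapsto ab$ for $b\ne a$. For $\Delta=a_1\cdots a_m$ put $L_\Delta=L_{a_1}\circ\dots\circ L_{a_m}$. The *central word* $\operatorname{Pal}(\Delta)$ directed by $\Delta$ is given by Justin's formula
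$$\operatorname{Pal}(\varnothing)=\varnothing,\qquad \operatorname{Pal}(a\Delta)=L_a(\operatorname{Pal}(\Delta))\,a.$$

We use the following standard facts [10, 14]. The word $\operatorname{Pal}(\Delta)c$ is a prefix of $\operatorname{Pal}(\Delta c)$, so an infinite $\Delta$ directs a signal $\operatorname{Pal}(\Delta)$. If every letter occurs infinitely often in $\Delta$, a signal with the same factors as $\operatorname{Pal}(\Delta)$ is called an *Arnoux–Rauzy signal*. It has $(K-1)n+1$ factors of length $n$. It is also *uniformly recurrent*, meaning that each factor occurs with bounded gaps. For $K=2$ these are the *Sturmian signals*. The best known is the Fibonacci signal
$$\operatorname{Pal}(1212\cdots)=1211212112112\cdots.$$

In the next theorem, the letters of a subsequence need not be consecutive.

**Theorem B.** *Let $\Delta$ be a finite word, $c$ a letter and $d\ge1$.*

1. *$\operatorname{Pal}(\Delta)$ is $d$-universal if and only if every word of length $d$ is a subsequence of $\Delta$.*
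2. *$\rho(S_{L_\Delta(c)})<1$ for every stabilizable $\boldsymbol S\in\mathcal C_d$ if and only if every word of length $d$ is a subsequence of $\Delta c$.*

*In both cases, when the condition fails there is a counterexample consisting of partial permutation matrices.*

For example, a pair in $\mathcal C_2$ is stabilizable if and only if $\rho(S_{12112})<1$. A pair in $\mathcal C_3$ is stabilizable if and only if $\rho(S_{1211212112112})<1$. Statement (1) is a version for several matrices of the fact that a stable $d\times d$ contraction satisfies $\|A^d\|<1$ (see [19] and [8, Lemma 5.2]).

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Corollary.** *Every Arnoux–Rauzy signal, and in particular every Sturmian signal, is universal. For $K=2$, the prefix of length $n$ of the Fibonacci signal is $d$-universal if and only if $n\ge F_{2d+2}-1$.*

The exhaustiveness of these signals also follows from known results on return words [6, 7]. Our proof does not use them, and it gives the exact dimension. A topological relative of Theorem B is due to Aougab, Patel and Taylor [3]. They bound from below, in terms of distance in the curve graph, the degree of a surface cover in which two curves have disjoint lifts.

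### 1.4. The rate of decay

For a stabilizable $\boldsymbol S\in\mathcal C_d$, define the optimal half-life
$$\tau(\boldsymbol S)=\min\{|u|:\|S_u\|\le\tfrac12\}.$$

**Theorem C.** *Let $d\ge1$.*

1. *If $\sigma$ is universal and uniformly recurrent, there is $c=c(\sigma,d)>0$ such that for all stabilizable $\boldsymbol S\in\mathcal C_d$ and all $n$,*
$$\|S_{\sigma|n}\|\le2\exp\bigl(-cn/\tau(\boldsymbol S)^{2d-1}\bigr).$$
2. *If $K=2$ and $\sigma$ is Sturmian, there are $c'>0$ and stabilizable pairs $\boldsymbol S\in\mathcal C_d$, with $\tau(\boldsymbol S)$ arbitrarily large, such that $\|S_{\sigma|n}\|>\frac12$ for all $n\le c'\tau(\boldsymbol S)^{2d-1}$.*

### 1.5. Short universal words

The Fibonacci signal needs a prefix of length exponential in $d$. Other signals do much better.

**Theorem D.** *There is $C=C(K)$ such that, for every $d\ge2$, a uniformly random word of length $\lceil Cd^6\log d\rceil$ is $d$-universal with probability at least $1-2^{-d}$.*

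This is a linear analogue of the existence of short universal traversal sequences for graphs [2]. Here one word must serve a continuum of systems, and their decay rates have no positive lower bound.

### 1.6. Outline

Theorems A, B, C and D are proved in Sections 2, 3, 4 and 5, respectively. Section 6 contains examples, and Section 7 some concluding remarks.

## 2. Exhaustive signals and dissipation

This section proves Theorem A.

### 2.1. Comparison with an orthogonal system

For $\boldsymbol S\in\mathcal C_d$, choose polar decompositions $S_k=U_kR_k$, with $U_k$ orthogonal and $0\le R_k\le I$. Put $B_k=(I-R_k^2)^{1/2}$. Then $\ker B_k=\mathbb K(S_k)$, and $S_k=U_k$ on this subspace. For a word $w$ define
$$\mathcal D_w(x)=\|x\|^2-\|S_wx\|^2,\qquad \mathcal E_w(x)=\sum_{n=1}^{|w|}\|B_{w_n}U_{w|(n-1)}x\|^2.$$
The next lemma is a discrete form of the familiar comparison between damped and undamped motion (cf. Haraux [11]).

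**Lemma 2.1.** *$\mathcal D_w(x)\le4\,\mathcal E_w(x)$ and $\mathcal E_w(x)\le|w|^2\,\mathcal D_w(x)$.*

*Proof.* Put $m=|w|$, $x_n=U_{w|n}x$, $y_n=S_{w|n}x$ and $a_n=\|B_{w_n}y_{n-1}\|$. Then $\mathcal D_w(x)=\sum a_n^2$. Note that
$$0\le(I-R_k)^2\le I-R_k\le B_k^2.$$
Hence
$$\langle x_{n-1},y_{n-1}\rangle-\langle x_n,y_n\rangle=\langle x_{n-1},(I-R_{w_n})y_{n-1}\rangle\le\|B_{w_n}x_{n-1}\|\,a_n.$$
Summing, and using $2\langle x_m,y_m\rangle\le\|x\|^2+\|y_m\|^2$, we get
$$\tfrac12\mathcal D_w(x)\le\|x\|^2-\langle x_m,y_m\rangle\le\sqrt{\mathcal E_w(x)\,\mathcal D_w(x)}.$$
This proves the first inequality.

Next, $\|x_n-y_n\|\le\|x_{n-1}-y_{n-1}\|+a_n$. Since $\|B_k\|\le1$, it follows that
$$\|B_{w_n}x_{n-1}\|\le a_1+\dots+a_n\le\sqrt{m\,\mathcal D_w(x)}.$$
Squaring and summing proves the second. ∎

### 2.2. From finite groups to polynomial identities

**Lemma 2.2.** *Let $\sigma$ be exhaustive, and let $g_1,\dots,g_K$ generate a finite group $G$. Then for each letter $k$,*
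$$\{g_{\sigma|n}:\sigma_{n+1}=k\}=G.$$

*Proof.* Fix $h\in G$. Define permutations $\pi_j$ of $G\cup\{*\}$ by $\pi_j(y)=g_jy$ and $\pi_j(*)=*$, except that $\pi_k(h)=*$ and $\pi_k(*)=g_kh$. They generate a finite transitive group. Hence $\pi_{\sigma|m}(1)=*$ for some $m$. For the least such $m$, we have $\sigma_m=k$ and $g_{\sigma|(m-1)}=h$. ∎

Let $X_1,\dots,X_K$ be $d\times d$ matrices of indeterminates. Let $\Lambda$ be the polynomial ring over $\mathbb Z$ in their entries, modulo the relations $X_k^TX_k=I$. This ring is Noetherian, and each of its elements defines a bounded function on $O(d)^K$.

The next proof uses Malcev's idea of passing to finite quotients of a finitely generated ring [15].

**Lemma 2.3.** *Let $\sigma$ be exhaustive. For every word $z$ and every letter $k$, the matrix $X_z$ is a finite $\Lambda$-linear combination of the matrices $X_{\sigma|n}$ with $\sigma_{n+1}=k$.*

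*Proof.* Let $M$ be the quotient of the $\Lambda$-module $\Lambda^{d\times d}$ by the submodule that these matrices generate. Suppose the class $\xi$ of $X_z$ in $M$ is nonzero. Choose a maximal ideal $\mathfrak m$ containing the annihilator of $\xi$.

By Krull's intersection theorem [4, Theorem 10.17], every element of $\bigcap_r\mathfrak m^rM$ is annihilated by an element of $1+\mathfrak m$. Hence $\xi\notin\mathfrak m^rM$ for some $r$.

A field that is finitely generated as a ring is finite, so $\Lambda/\mathfrak m$ is finite. Each $\mathfrak m^i/\mathfrak m^{i+1}$ is finite-dimensional over it, so $\Lambda/\mathfrak m^r$ is finite too. The images of the $X_j$ therefore generate a finite subgroup of $GL_d(\Lambda/\mathfrak m^r)$. By Lemma 2.2, $X_z\equiv X_{\sigma|n}\pmod{\mathfrak m^r}$ for some $n$ with $\sigma_{n+1}=k$. Thus $\xi\in\mathfrak m^rM$, a contradiction. ∎

### 2.3. Growth of orthogonal products in another norm

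**Lemma 2.4.** *Let $q^2$ be a positive-semidefinite quadratic form on $\mathbb R^d$, and let $c\ge1$. Suppose that orthogonal matrices $U_1,\dots,U_K$ satisfy $q(U_kx)\le c\,q(x)$ for all $x$. Then for $n\ge1$ and $|z|\le n$,*
$$q(U_zx)\le e^{cd^2}n^{d-1}q(x).$$

*Proof.* Replacing $q^2$ by $q^2+t\|\cdot\|^2$ and letting $t\downarrow0$, we may assume that $q$ is definite. Choose orthonormal coordinates in which
$$q(x)^2=\sum_i\varepsilon_i^2x_i^2,\qquad\varepsilon_1\ge\dots\ge\varepsilon_d>0.$$
Call $p$ a *cut* if $\varepsilon_p>n\varepsilon_{p+1}$. The cuts divide $\{1,\dots,d\}$ into blocks. Define
$$\eta_d=\varepsilon_d,\qquad\frac{\eta_i}{\eta_{i+1}}=\max\Bigl\{1,\frac{\varepsilon_i}{n\varepsilon_{i+1}}\Bigr\},\qquad\Gamma=\operatorname{diag}(\eta_i).$$
The $\eta_i$ are nonincreasing and constant on blocks, and $\eta_i\le\varepsilon_i\le n^{d-1}\eta_i$.

Let $U=(u_{ij})$ be one of the $U_k$. The hypothesis gives $|u_{ij}|\le c\,\varepsilon_j/\varepsilon_i$. If $p$ is a cut and $i\le p<j$, then $1\le\eta_i/\eta_j\le\varepsilon_i/(n\varepsilon_j)$, and so
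$$|u_{ij}|\le|u_{ij}|\,\eta_i/\eta_j\le c/n.$$
Orthogonality gives $\sum_{i\le p<j}u_{ji}^2=\sum_{i\le p<j}u_{ij}^2$. Hence, for the same $i$ and $j$,
$$|u_{ji}|\,\eta_j/\eta_i\le|u_{ji}|\le cd/n.$$

Thus $\Gamma U\Gamma^{-1}$ is the block-diagonal part of $U$, which has norm at most $1$, plus a matrix whose entries have absolute value at most $cd/n$. Its norm is at most $1+cd^2/n$. Therefore
$$q(U_zx)\le n^{d-1}\|\Gamma U_zx\|\le n^{d-1}e^{cd^2}\|\Gamma x\|\le n^{d-1}e^{cd^2}q(x).\qquad∎$$

### 2.4. Proof of Theorem A

(1)⇒(3). Since $\Lambda$ is Noetherian, there is $\ell=\ell(K,d)$ such that the module generated by all the $X_z$ is generated by those with $|z|\le\ell$. For $\boldsymbol S\in\mathcal C_d$ put
$$q(x)^2=\sum_{|z|\le\ell}\ \sum_{k=1}^K\|B_kU_zx\|^2.$$
Express the finitely many matrices $X_zX_j$, $|z|\le\ell$, in terms of these generators. The coefficients are bounded on $O(d)^K$. Hence $q(U_jx)\le c\,q(x)$ with $c=c(K,d)\ge1$.

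Next apply Lemma 2.3 to all $k$ and all $|z|\le\ell$. Evaluate each identity at $(U_1,\dots,U_K)$, and multiply it on the left by $B_k$. This yields $N$ and $C_1$, depending only on $\sigma$ and $d$, such that
$$q(x)^2\le C_1\,\mathcal E_{\sigma|N}(x).$$
For a word $u$ of length $n\ge1$, Lemmas 2.1 and 2.4 now give
$$\mathcal D_u(x)\le4\sum_{i=0}^{n-1}q(U_{u|i}x)^2\le4e^{2cd^2}n^{2d-1}q(x)^2\le4e^{2cd^2}C_1N^2\,n^{2d-1}\,\mathcal D_{\sigma|N}(x).$$
This is (1.2).

(3)⇒(2). If $\|S_u\|<1$, the left side of (1.2) is positive definite. So $\|S_{\sigma|N}\|<1$.

(2)⇒(1). Suppose $Y=\{g_{\sigma|n}:n\ge0\}$ is a proper subset of $G$. On $\mathbb R^Y$ define partial permutation matrices by $S_ke_y=e_{g_ky}$ if $g_ky\in Y$, and $S_ke_y=0$ otherwise. Then $\|S_{\sigma|n}\|=1$ for all $n$.

Since $G$ is finite, the $g_k$ generate it as a semigroup, so every $e_y$ is annihilated by some product. Any nonzero product can therefore be extended to one of smaller rank. Hence some product is zero, and $\boldsymbol S$ is stabilizable. This contradicts (2).

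Finally, universality implies (2). Conversely, if $\sigma$ is recurrent, a strictly contracting prefix has infinitely many disjoint occurrences in $\sigma$. So (2) implies universality. ∎

## 3. The exact dimension for central words

This section proves Theorem B and the Corollary. Here $w$ may be a finite word or a signal.

Let $\delta(w)\le\infty$ be the least $d$ for which some stabilizable $\boldsymbol S\in\mathcal C_d$ has a nonzero vector whose norm is constant along $w$. A system can be padded with zero blocks. Hence a finite word $w$ is $d$-universal if and only if $\delta(w)>d$.

### 3.1. Orthogonal models

A *model* is a tuple $\boldsymbol U$ of orthogonal operators on a finite-dimensional Euclidean space $E$, together with a vector $x\ne0$ such that the vectors $U_zx$ span $E$. Equivalently, no proper $\boldsymbol U$-invariant subspace contains $x$.

For the trajectory $x_n=U_{w|n}x$, put
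$$V(w)=\operatorname{span}\{x_n\},\qquad V_b(w)=\operatorname{span}\{x_{n-1}:w_n=b\}.$$
The first span includes $x_0$ and, if $w$ is finite, $x_{|w|}$. Let $\delta_b(w)$ be the least dimension of a model with $V_b(w)\ne E$. Let $\delta_*(w)$ be the least dimension of a model with $V(w)\ne E$.

**Lemma 3.1.** *$\delta(w)=\min_b\delta_b(w)$.*

*Proof.* We first note that $\boldsymbol S$ is stabilizable if and only if the invariant subspace
$$Z=\bigcap_z\mathbb K(S_z)$$
is zero. Necessity is clear. Suppose $Z=\{0\}$ and $0\ne y\in\mathbb K(S_u)$. Some $S_z$ shortens $S_uy$, so $\mathbb K(S_{uz})\subsetneq\mathbb K(S_u)$. Repeating this step produces a strict contraction.

Let $\boldsymbol S\in\mathcal C_d$ be stabilizable, and let $x\ne0$ keep its norm along $w$. With the notation of §2.1, we have $S_{w|n}x=U_{w|n}x$. Restrict $\boldsymbol U$ to $E=\operatorname{span}\{U_zx\}$. In this model $V_b(w)\subset\mathbb K(S_b)$ for all $b$. If every $V_b(w)$ were equal to $E$, then $E\subset Z$, which is impossible. So $\delta_b(w)\le d$ for some $b$.

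Conversely, take a model with $V_b(w)\ne E$. Let $\Pi$ be the orthogonal projection onto $V_b(w)$, and set
$$S_b=U_b\Pi,\qquad S_k=U_k\quad(k\ne b).$$
Then $x$ keeps its norm along $w$. The subspace $Z$ lies in $V_b(w)$, so $S_k=U_k$ on $Z$ for all $k$. Hence $Z$ and $Z^\perp$ are invariant under $\boldsymbol U$, $\Pi$ and $\boldsymbol S$.

Since $Z\ne E$, we have $x\notin Z$. The component of $x$ in $Z^\perp$ is therefore nonzero, and it keeps its norm along $w$. By the first paragraph, the restriction of $\boldsymbol S$ to $Z^\perp$ is stabilizable. Thus $\delta(w)\le\dim E$. ∎

The next lemma is the main step. Its completion of partial isometries is a linear version of the completion of a labelled graph to a covering [17].

**Lemma 3.2.** *$\delta_*(w)=1+\delta(w)$.*

*Proof.* Write $V=V(w)$ and $V_k=V_k(w)$.

Take a model with $V\ne E$. Each $U_k$ maps $V_k\subset V$ isometrically into $V$. Extend this map to an orthogonal operator $U_k'$ of $V$. The trajectory of $x$ along $w$ is unchanged, so $(\boldsymbol U',x)$ is a model on $V$. If $V_k=V$ for all $k$, then $V$ would be $\boldsymbol U$-invariant, and hence equal to $E$. So some $V_k\ne V$, and Lemma 3.1 gives $\delta(w)\le\dim V\le\dim E-1$.

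Conversely, take a model with $V_b\ne E$, and a unit vector $e\in E$ orthogonal to $V_b$. Add a new unit vector $e'$ orthogonal to $E$. Let $J$ interchange $e$ and $e'$ and fix their orthogonal complement. On $E\oplus\mathbb Re'$ set
$$U_b'=(U_b\oplus1)J,\qquad U_k'=U_k\oplus1\quad(k\ne b).$$
Again the trajectory of $x$ along $w$ is unchanged.

We claim that $V$ is not $\boldsymbol U'$-invariant. For $y\in V$, the $e'$-coordinate of $U_b'y$ is $\langle y,e\rangle$. So invariance would force $V\perp e$. Then $\boldsymbol U'=\boldsymbol U$ on $V$, whence $V=E\ni e$, a contradiction.

Restricting $\boldsymbol U'$ to $\operatorname{span}\{U_z'x\}$ now shows that $\delta_*(w)\le\dim E+1$. ∎

### 3.2. The effect of a substitution

Put $\psi_a(w)=L_a(w)a$ if $w$ is finite, and $\psi_a(w)=L_a(w)$ if $w$ is infinite.

**Lemma 3.3.** *For every $w$ and every letter $a$,*
$$\delta_a(\psi_aw)=1+\min_k\delta_k(w),\qquad\delta_b(\psi_aw)=\delta_b(w)\quad(b\ne a).\tag{3.1}$$

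*Proof.* Given $\boldsymbol U$, put $W_a=U_a$ and $W_b=U_bU_a$ for $b\ne a$, so that $W_z=U_{L_a(z)}$. The map $\boldsymbol U\mapsto\boldsymbol W$ is a bijection of orthogonal tuples, and it preserves invariant subspaces. Thus it is a bijection of models.

In $\psi_a(w)$, the letter $a$ occurs exactly at the start of each block $L_a(w_n)$ and, if $w$ is finite, in the last position. A letter $b\ne a$ occurs exactly in the second position of the blocks with $w_n=b$. Hence, with superscripts indicating the model,
$$V_a^{\boldsymbol U}(\psi_aw)=V^{\boldsymbol W}(w),\qquad V_b^{\boldsymbol U}(\psi_aw)=U_aV_b^{\boldsymbol W}(w).$$
So $\delta_a(\psi_aw)=\delta_*(w)$ and $\delta_b(\psi_aw)=\delta_b(w)$. Lemmas 3.1 and 3.2 finish the proof. ∎

*Proof of Theorem B.* Let $s_b(\Delta)$ be the length of a shortest word that begins with $b$ and is not a subsequence of $\Delta$. Put $s(\Delta)=\min_bs_b(\Delta)$. Every word of length $d$ is a subsequence of $\Delta$ exactly when $s(\Delta)>d$. Matching first letters gives the usual recursion for absent subsequences (cf. [13]):
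$$s_a(a\Delta)=1+\min_ks_k(\Delta),\qquad s_b(a\Delta)=s_b(\Delta)\quad(b\ne a).$$
This is the same recursion as (3.1).

We have $\delta_b(\varnothing)=1=s_b(\varnothing)$. By induction,
$$\delta_b(\operatorname{Pal}(\Delta))=s_b(\Delta)\qquad\text{for all }b.\tag{3.2}$$
This proves (1).

For the constant signal $c^\infty$, we have $\delta_b(c^\infty)=1$ when $b\ne c$. By Lemma 3.2, $\delta_c(c^\infty)=\delta_*(c^\infty)=2$. These are the numbers $s_b(c)$. By induction,
$$\delta\bigl(L_\Delta(c)^\infty\bigr)=s(\Delta c).$$
Now $\rho(S_v)=1$ if and only if all the nested subspaces $\mathbb K(S_v^n)$ are nonzero. This happens if and only if some nonzero vector keeps its norm along $v^\infty$. This proves (2).

It remains to obtain partial permutation matrices. Start the upper-bound constructions from the model $E=\mathbb R$, $U_k=1$, $x=1$. If the $U_k$ are permutation matrices and $x$ is a basis vector, then every $V_b(w)$ is a coordinate subspace. So $e$ can be chosen to be a basis vector in Lemma 3.2. That construction and the bijection in Lemma 3.3 then preserve this form.

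In the last step, Lemma 3.1, $\Pi$ is a coordinate projection. The permutations act transitively on the basis, so the invariant subspace $Z\subset V_b(w)\ne E$ is zero. The resulting matrices are partial permutation matrices. ∎

*Proof of the Corollary.* If every letter occurs infinitely often in $\Delta$, then $s(\Delta|m)\to\infty$. Hence, for each $d$, an Arnoux–Rauzy signal contains a $d$-universal word infinitely often. So the signal is universal.

Now let $K=2$ and $p_d=\operatorname{Pal}((12)^{d-1}1)$. The central prefixes of the Fibonacci signal have lengths $F_{m+3}-2$, where $m$ is the length of the directive word [10]. Thus $|p_d|=F_{2d+2}-2$, and the letter following $p_d$ is $2$. The word $2^d$ is not a subsequence of $(12)^{d-1}1$, so $p_d$ is not $d$-universal.

It remains to show that $\delta(p_d2)\ge d+1$. Appending a letter other than $b$ does not change $\delta_b$. So (3.2) gives
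$$\delta_1(p_d2)=\delta_1(p_d)=1+s\bigl((21)^{d-1}\bigr)=d+1.$$
Also $\psi_1\psi_2(p_d2)=p_{d+1}21$, so (3.1) gives
$$\delta_2(p_{d+1}2)=1+\delta(p_d2).$$
Since $\delta_2(p_12)=\delta_2(12)\ge2$, the claim follows by induction. ∎

## 4. Decay compared with optimal switching

*Proof of Theorem C.* (1) Write $\tau=\tau(\boldsymbol S)$. Apply (1.2), where we may assume $C\ge1$, to a word $u$ of length $\tau$ with $\|S_u\|\le\frac12$. This gives
$$\|S_{\sigma|N}\|^2\le1-\frac{3}{4C\tau^{2d-1}}.$$
Choose $r$ such that every factor of $\sigma$ of length $r$ contains $\sigma|N$. Then
$$\|S_{\sigma|n}\|\le\exp\Bigl(-\frac{3\lfloor n/r\rfloor}{8C\tau^{2d-1}}\Bigr)\le2\exp\Bigl(-\frac{3n}{8Cr\tau^{2d-1}}\Bigr).$$

(2) Let $\alpha\in(0,1)$ be the frequency of the letter $2$ in $\sigma$, and let $m_n$ count its occurrences in $\sigma|n$. A Sturmian signal satisfies $|\alpha n-m_n|\le1$ [14, Chapter 2].

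Let $A$ be the skew-symmetric tridiagonal $d\times d$ matrix with $A_{i,i+1}=1$. For $0<\varepsilon<1$ put
$$R=\operatorname{diag}(e^{-\varepsilon},1,\dots,1),\qquad S_1=e^{\varepsilon\alpha A}R,\qquad S_2=e^{-\varepsilon(1-\alpha)A}R.$$

We first estimate $\tau(\boldsymbol S)$. Let $Q=\alpha A-e_1e_1^T$. If $Qv=\lambda v$ with $0\ne v\in\mathbb C^d$, then $\operatorname{Re}\lambda\,\|v\|^2=-|v_1|^2$. If $v_1=0$, the successive rows of $Qv=\lambda v$ force $v=0$. So all eigenvalues of $Q$ have negative real part, and $\|e^{t_0Q}\|<\frac12$ for some $t_0$.

Since $S_1=I+\varepsilon Q+O(\varepsilon^2)$, we have $S_1^{\lfloor t_0/\varepsilon\rfloor}\to e^{t_0Q}$ as $\varepsilon\to0$. On the other hand, all singular values of $S_1$ and $S_2$ are at least $e^{-\varepsilon}$. Hence, for small $\varepsilon$,
$$(\log2)/\varepsilon\le\tau(\boldsymbol S)\le t_0/\varepsilon.$$

Along $\sigma$, the orthogonal parts multiply to $U_{\sigma|n}=e^{\varepsilon(\alpha n-m_n)A}$. The $(1,d)$ entry of $A^j$ vanishes for $j<d-1$. So $\langle e_1,U_{\sigma|n}e_d\rangle=O(\varepsilon^{d-1})$, uniformly in $n$. Moreover $B_k^2\le2\varepsilon\,e_1e_1^T$. Lemma 2.1 gives
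$$\mathcal D_{\sigma|n}(e_d)\le4\,\mathcal E_{\sigma|n}(e_d)\le C_2\,n\,\varepsilon^{2d-1}\le C_2\,n\,\bigl(t_0/\tau(\boldsymbol S)\bigr)^{2d-1},$$
with $C_2=C_2(d)$. For a suitable $c'>0$, this is less than $\frac34$ whenever $n\le c'\tau(\boldsymbol S)^{2d-1}$. For such $n$ we have $\|S_{\sigma|n}e_d\|>\frac12$. ∎

Since the proof of (1) works with any exponent in (1.2), statement (2) also shows that the exponent in Theorem A cannot be lowered.

## 5. Universal words of polynomial length

This section proves Theorem D. We first show that a random trajectory leaves a proper subspace quickly, however close that subspace is to being invariant. The functional in the proof is the one underlying Harder–Narasimhan filtrations.

**Lemma 5.1.** *Let $(\boldsymbol U,x)$ be a model on $E$ with $\dim E\le d$, and let $H\subsetneq E$ be a subspace. Let $w$ be a uniformly random word of length $\ell=33(K+1)d^2$. With probability at least $1/(4d)$, there is an $n<\ell$ such that $U_{w|n}x\notin H$.*

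*Proof.* Put $U_0=I$. Let $\nu_t$ be the law of the image of $x$ after $t$ independent uniform choices from $U_0,\dots,U_K$. For real $\lambda$ define
$$\Phi_t(\lambda)=\max_W\bigl(\nu_t(W)-\lambda\dim W\bigr),$$
where $W$ ranges over the subspaces of $E$. This function is convex and piecewise affine, with at most $d$ break points. Its values lie in $[0,1]$ when $\lambda\ge0$. Since
$$\nu_{t+1}(W)=\frac1{K+1}\sum_{j=0}^K\nu_t(U_j^{-1}W),\tag{5.1}$$
we have $\Phi_{t+1}\le\Phi_t$.

By telescoping, there is a $t<\ell$ for which the mean of $\Phi_t-\Phi_{t+1}$ over $[\frac1{4d},\frac1{2d}]$ is at most $1/\ell$. Put $\gamma=1/(16d^2)$. The points at distance less than $\gamma$ from a break point of $\Phi_t$ cover at most half of this interval. So the interval contains a $\lambda$ such that $\Phi_t$ is affine on $[\lambda-\gamma,\lambda+\gamma]$ and
$$\Phi_t(\lambda)-\Phi_{t+1}(\lambda)\le\frac2\ell<\frac\gamma{K+1}.\tag{5.2}$$

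Write $\varphi(W)=\nu_t(W)-\lambda\dim W$, and let $W_0$ maximize $\varphi$. We claim that
$$\varphi(W)\le\varphi(W_0)-\gamma\qquad\text{for all }W\ne W_0.\tag{5.3}$$
Because $\Phi_t$ is affine on $[\lambda-\gamma,\lambda+\gamma]$, the subspace $W_0$ is also a maximizer at $\lambda\pm\gamma$. This gives (5.3) when $\dim W\ne\dim W_0$. When the dimensions are equal, (5.3) follows from that case and the inequality
$$\varphi(W)+\varphi(W_0)\le\varphi(W+W_0)+\varphi(W\cap W_0).$$

Let $W_1$ attain $\Phi_{t+1}(\lambda)$. By (5.1), $\Phi_{t+1}(\lambda)$ is the average of the numbers $\varphi(U_j^{-1}W_1)$. By (5.2) and (5.3), $U_j^{-1}W_1=W_0$ for all $j=0,\dots,K$. Thus $W_0$ is invariant.

Also $\varphi(W_0)\ge\varphi(E)\ge\frac12$, so $W_0$ contains some $U_zx$, and hence $x$. Therefore $W_0=E$. The inequality $\varphi(H)\le\varphi(E)$ now gives $\nu_t(H)\le1-\lambda\le1-\frac1{4d}$.

Finally, $\nu_t$ is a convex combination of the laws of $U_{w|n}x$ for $0\le n\le t$. The lemma follows. ∎

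**Lemma 5.2.** *Let $\boldsymbol S\in\mathcal C_d$ be stabilizable. A uniformly random word $v$ of length $m=8Kd^2\ell$ satisfies $\|S_v\|<1$ with probability at least $\frac12$.*

*Proof.* Fix $x\ne0$, and let $E=\operatorname{span}\{U_zx\}$, with $\boldsymbol U$ as in §2.1. Stabilizability gives a letter $b$ such that $H=E\cap\ker B_b$ is a proper subspace of $E$.

Let $w$ be a random word of length $\ell$. By Lemma 5.1, with probability at least $1/(4Kd)$ there is a first $n<\ell$ with $U_{w|n}x\notin H$, and $w_{n+1}=b$. In that event $\mathcal E_w(x)>0$, and so $\mathcal D_w(x)>0$ by Lemma 2.1.

Apply this to $x=S_uy$, where $0\ne y\in\mathbb K(S_u)$. It shows that appending a random block of length $\ell$ to $u$ lowers $\dim\mathbb K(S_u)$ with probability at least $1/(4Kd)$. The expected number of blocks needed to reach dimension zero is therefore at most $4Kd^2$. Markov's inequality finishes the proof. ∎

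To treat all systems at once, we use double sampling [20], in the spirit of the test sequences of Heintz and Schnorr [12]. We need the following bound of Rónyai, Babai and Ganapathy [16]: a list of $n$ polynomials of degree at most $D$ in $r$ variables has at most $\binom{nD+r}{r}\le(nD+1)^r$ zero patterns. A zero pattern is the set of indices of the polynomials that vanish at a given point.

*Proof of Theorem D.* For $|v|=m$, put $f_v(\boldsymbol S)=\det(I-S_v^TS_v)$. This is a polynomial of degree at most $2dm$ in $Kd^2$ variables. On $\mathcal C_d$ it vanishes exactly when $\|S_v\|=1$.

Choose independent random words $v_1,\dots,v_M,v_1',\dots,v_M'$ of length $m$. Let $\mathcal B$ be the event that some stabilizable $\boldsymbol S\in\mathcal C_d$ has $f_{v_i}(\boldsymbol S)=0$ for all $i$. Let $\mathcal B'$ be the event that some such $\boldsymbol S$ also has $f_{v_i'}(\boldsymbol S)\ne0$ for at least $M/2$ indices $i$. Conditioning on the $v_i$ and using Lemma 5.2, we get $\mathbb P(\mathcal B')\ge\frac12\mathbb P(\mathcal B)$.

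Now fix the $2M$ words, and interchange $v_i$ with $v_i'$ independently with probability $\frac12$. These interchanges preserve the joint distribution. A given zero pattern witnesses $\mathcal B'$ with probability at most $2^{-M/2}$, because at least $M/2$ pairs must then be ordered in a prescribed way. Hence
$$\mathbb P(\mathcal B)\le2\,(4Mdm+1)^{Kd^2}\,2^{-M/2}.$$
Since $m=O(d^4)$, this is at most $2^{-d}$ for $M=\lceil C_3d^2\log d\rceil$, provided $C_3=C_3(K)$ is large enough. Outside $\mathcal B$, the word $v_1\cdots v_M$ is $d$-universal, and so is every extension of it. Its length is $Mm=O(d^6\log d)$. ∎

## 6. Examples

The first example shows that the quadratic condition (1.1) is essential.

**Example 6.1.** Suppose a word $u$ does not occur in $\sigma$. Take one basis vector $e_v$ for each word $v$ with $|v|<|u|$. Put $S_ke_v=0$ if $vk=u$. Otherwise put $S_ke_v=e_{v'}$, where $v'$ is the longest suffix of $vk$ that is shorter than $u$.

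These matrices are contractions in the $\ell^1$ norm, and $S_u=0$. Yet $S_{\sigma|n}e_\varnothing$ is a basis vector for every $n$. Thus a signal that stabilizes all stabilizable product bounded systems must contain every word.

**Example 6.2.** Let $K=2$, and let $\sigma$ be any concatenation of the blocks $12$ and $21$, such as the Thue–Morse signal. In $\mathbb Z/4\mathbb Z$ with $g_1=1$ and $g_2=-1$, the partial sums miss $2$. So $\sigma$ is not universal. The construction of §2.4 gives
$$S_1=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad S_2=S_1^T.$$
Both matrices are nilpotent, but $\|S_{\sigma|n}\|=1$ for all $n$. Such signals can have positive entropy, whereas the universal Sturmian signals have entropy zero.

**Example 6.3.** Let $\sigma$ be generated by an irreducible Markov chain $(p_{ij})$ on $\{1,\dots,K\}$. Form the bipartite graph that joins a left vertex $i$ to a right vertex $j$ when $p_{ij}>0$. *If this graph is connected, almost every trajectory is universal. Otherwise no admissible trajectory is universal.* Irreducibility conditions of this kind are known for group extensions of Markov shifts; see [7, Section 5].

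Suppose the graph is connected, and fix $G$ and its generators. The finite chain $(g_{\sigma|n},\sigma_{n+1})$ has a stationary measure of full support. So it almost surely visits every state of one closed class. Let $Y_j$ be the set of $h$ such that $(h,j)$ lies in this class.

If $p_{ij}>0$, then $g_iY_i\subset Y_j$. By irreducibility all the $Y_j$ have the same size, so $g_iY_i=Y_j$. By connectedness this equality holds for all $i$ and $j$, which forces $Y_j=G$. There are countably many marked finite groups, and almost every trajectory is recurrent. So Theorem A applies.

If the graph is disconnected, take one basis vector for each component. Put $S_k=e_{l(k)}e_{r(k)}^T$, where $l(k)$ and $r(k)$ are the components of the left and right copies of $k$. Every admissible product has norm $1$. But $S_jS_i=0$ whenever $l(i)\ne r(j)$, and such $i,j$ exist.

**Example 6.4.** We construct an exhaustive signal that is not universal. Let $S_1$ be the rotation of $\mathbb R^2$ through an angle $\theta\notin\pi\mathbb Q$, and let $S_2=\operatorname{diag}(1,0)$. This pair is stabilizable, because $\|S_2S_1S_2\|=|\cos\theta|<1$.

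Write the Fibonacci signal as $1^{m_1}2\,1^{m_2}2\cdots$. Choose positive integers $n_i\equiv m_i\pmod{i!}$ with $|\cos n_i\theta|\ge1-2^{-i}$, and set $\sigma=1^{n_1}2\,1^{n_2}2\cdots$. Then
$$\|S_{\sigma|n}e_1\|\ge\prod_{i\ge1}(1-2^{-i})>0,$$
so $\sigma$ is not universal.

In a finite group $G$, we have $g_1^{n_i}=g_1^{m_i}$ for $i\ge|G|$. From some point on, the products preceding the letters $2$ of $\sigma$ therefore agree, up to a fixed right factor, with those of a tail of the Fibonacci signal. That tail is Sturmian, hence exhaustive. By Lemma 2.2 these products fill $G$. So $\sigma$ is exhaustive.

## 7. Concluding remarks

Under condition (1.1), universality of a recurrent signal is decided by finite groups. For central words, the exact range of dimensions can be read from the subsequences of the directive word.

Three points are left open. We do not characterize the universal signals that are not recurrent. The constants in (1.2) come from a Noetherian argument and are not explicit. Theorem D is not constructive, and we do not claim that its exponent is optimal.

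**Problem.** For fixed $K$, find the order of growth of the length of the shortest $d$-universal word, and construct $d$-universal words of polynomial length explicitly.

## References

[2] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász and C. Rackoff, *Random walks, universal traversal sequences, and the complexity of maze problems*, Proc. 20th FOCS (1979), 218–223.

[3] T. Aougab, P. Patel and S. J. Taylor, *Covers of surfaces, Kleinian groups, and the curve complex*, arXiv:1810.12953.

[4] M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra*, Addison-Wesley, 1969.

[5] M. Balde and P. Jouan, *Geometry of the limit sets of linear switched systems*, SIAM J. Control Optim., 49 (2011), 1048–1063.

[6] V. Berthé, C. De Felice, F. Dolce, J. Leroy, D. Perrin, C. Reutenauer and G. Rindone, *Acyclic, connected and tree sets*, Monatsh. Math., 176 (2015), 521–550.

[7] V. Berthé, H. Goulet-Ouellet, C.-F. Nyberg-Brodda, D. Perrin and K. Petersen, *Density of group languages in shift spaces*, arXiv:2403.17892.

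[8] X. Dai, Y. Huang and M. Xiao, *Stability criteria via common non-strict Lyapunov matrix for discrete-time linear switched systems*, arXiv:1108.0239.

[9] X. Dai, Y. Huang and M. Xiao, *Pointwise stabilization of discrete-time stationary matrix-valued Markovian chains*, arXiv:1107.0132.

[10] A. Glen and J. Justin, *Episturmian words: a survey*, RAIRO Theor. Inform. Appl., 43 (2009), 403–442.

[11] A. Haraux, *Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps*, Portugal. Math., 46 (1989), 245–258.

[12] J. Heintz and C.-P. Schnorr, *Testing polynomials which are easy to compute*, Proc. 12th STOC (1980), 262–272.

[13] M. Kosche, T. Koß, F. Manea and S. Siemer, *Absent subsequences in words*, arXiv:2108.13968.

[14] M. Lothaire, *Algebraic Combinatorics on Words*, Cambridge University Press, 2002.

[15] A. I. Malcev, *On isomorphic matrix representations of infinite groups*, Mat. Sbornik, 8 (1940), 405–422.

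[16] L. Rónyai, L. Babai and M. K. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, J. Amer. Math. Soc., 14 (2001), 717–735.

[17] J. R. Stallings, *Topology of finite graphs*, Invent. Math., 71 (1983), 551–565.

[18] D. P. Stanford and J. M. Urbano, *Some convergence properties of matrix sets*, SIAM J. Matrix Anal. Appl., 15 (1994), 1132–1140.

[19] P. P. Vaidyanathan and V. Liu, *An improved sufficient condition for absence of limit cycles in digital filters*, IEEE Trans. Circuits Systems, 34 (1987), 319–322.

[20] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., 16 (1971), 264–280.

[21] W. A. Veech, *Some questions of uniform distribution*, Ann. of Math., 94 (1971), 125–138.

[1] F. Achleitner, A. Arnold and E. A. Carlen, *The hypocoercivity index for the short time behavior of linear time-invariant ODE systems*, J. Differential Equations, 371 (2023), 83–115. (The damped chain $Q$ of Section 4, and its short-time energy loss of order $t^{2d-1}$, are standard in the theory developed there.)
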